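# Second-order cone relaxations that are optimality-equivalent for most objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** A relaxation is optimality-equivalent for an objective if it has the same optimal solutions as the original problem. Let $K\subset\mathbb R^n$ be a compact set defined by $s$ polynomials of degree at most $d$, and let $0<\epsilon\le 1/2$. We prove that $K$ has a single relaxation, described by $(sd/\epsilon)^{n^{O(1)}}$ three-dimensional second-order cone constraints, that is optimality-equivalent for all but a fraction $\epsilon$ of the linear objectives. No convexity, smoothness or constraint qualification is assumed, and the bound does not depend on the coefficients of the polynomials. Hence every compact semialgebraic set has a hierarchy of second-order cone relaxations with finite convergence for almost every linear objective. In general $\epsilon$ cannot be zero, and the size must be exponential in a power of $n$. These are existence results: the relaxations have real coefficients, and we give no efficient way to compute them.

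**Keywords** Convex relaxation · Second-order cone programming · Polynomial optimization · Finite convergence

## 1 Introduction

A relaxation is most useful when it belongs to a tractable class and still returns the optimal solution of the original problem. Ben-Ameur and Neto [4] called a relaxation *optimality-equivalent* if it preserves the set of optimal solutions, and characterized such relaxations geometrically. Their theorem implies that one may discard every valid inequality whose normal lies outside a given neighborhood of the objective vector. They observed that the resulting relaxation need not be easier to solve, and asked for transformations of difficult problems into simpler ones.

We show that for semialgebraic problems this operation does give a simpler problem. Around most objective vectors, the valid inequalities with nearby normals define a set that is representable by second-order cones. The width of the neighborhood and the size of the representation can both be bounded. Intersecting finitely many such sets gives one relaxation that works for most objectives at once.

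One relaxation cannot in general work for all objectives, since it would then be the convex hull. Helton and Nie [16] conjectured that all convex semialgebraic sets have semidefinite representations, and Scheiderer [22] disproved this. Second-order cones do not even represent the $3\times3$ positive semidefinite matrices [11]. They do represent closed convex semialgebraic sets in the plane [23], and convex bodies whose boundary is Nash-smooth and of strictly positive curvature [24]. The latter theorem is the closest predecessor of ours. It comes with no bound on the size.

A second line of work uses hierarchies. Nie [21] proved that Lasserre's hierarchy [19] converges finitely under an archimedean condition, provided that a constraint qualification, strict complementarity and second-order sufficiency hold at every minimizer. These three conditions hold when the objective and the constraints are generic. His theorem gives no bound on the level, the semidefinite blocks grow with the level, and singular constraints can rule out exact certificates for an open set of objectives (Sect. 5). Cheaper hierarchies use second-order cones or blocks of bounded size [1,8,18,20]. Several of them converge in the limit, but we know of no generic finite convergence theorem for them. Generic optimality conditions on a fixed convex semialgebraic set are studied in [6], and the set of objectives for which a given relaxation is exact is studied in [9].

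Our main result (Theorem 4.4 and Corollary 4.5) covers every compact set defined by $s$ polynomials of degree at most $d$ in $n$ variables. It gives a second-order cone relaxation of size $(sd/\epsilon)^{n^{O(1)}}$ that returns the exact global maximizer for all but a fraction $\epsilon$ of the linear objectives. In fixed dimension this is polynomial in $s$, $d$ and $1/\epsilon$. The fraction can be measured in any prescribed convex body of objectives, however small or thin, and no condition number appears.

We use certificates of the kind found in [23,24], which are instances of cone factorizations [14]. Two further ideas make the bounds independent of the coefficients. Hörmander's $L^2$ estimate lets us replace the equation of an algebraic function by a well-conditioned system of two equations. A triangular change of coordinates then separates the different scales of curvature of the feasible set.

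Section 2 fixes the notation and illustrates the two difficulties. Section 3 contains three lemmas and two quoted results. The main theorem is proved in Sect. 4. Section 5 gives applications and lower bounds, and Sect. 6 lists open questions.

## 2 Notation and simple examples

Let $n\ge2$ and let $S\subset\mathbb R^n$ be a nonempty compact convex set, for instance the convex hull of a compact set $K$. Its support function is $h_S(c)=\max_{x\in S}c^\top x$. A set $T\supseteq S$ is *optimality-equivalent for $c$* if $c^\top x$ has the same maximizers over $T$ and over $S$. If $h_S$ is differentiable at $c$, then $\nabla h_S(c)$ is the only maximizer over $S$, and it lies in $K$.

A set has *size at most $N$* if it can be written as

$$T=\{x\in\mathbb R^n:\ (x,Y_1,\dots,Y_N)\in \mathcal L\ \text{ for some } Y_1,\dots,Y_N\succeq0\},$$

where the $Y_j$ are symmetric $2\times2$ matrices and $\mathcal L$ is an affine subspace. Each condition $Y_j\succeq0$ is a three-dimensional second-order cone constraint. A linear inequality costs one block, and sizes add under intersection.

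A function $g$ has *degree at most $D$* if $P(z,g(z))\equiv0$ for some nonzero polynomial $P$ of total degree at most $D$. For example, the support function of a polytope with $D$ vertices has degree at most $D$. We write $\mathbb D(b,r)$ for the open complex polydisc, and $Q(b,r)$ for the closed real cube, with center $b$ and radius $r$.

A *kernel* on a set $U$ is a real function of $(u,u')\in U\times U$. Its *rank* is the dimension of the span of the functions obtained by fixing $u'$. For a function $v$ on $U$, put $\Delta v=v(u')-v(u)$. Let $\Sigma_N(U)$ be the set of kernels

$$\sum_{j=1}^N\alpha_j(u)\,\beta_j(u')\,(\Delta v_j)^2,$$

where $\alpha_j,\beta_j,v_j$ are real functions on $U$ and $\alpha_j,\beta_j\ge0$. This form is preserved by exchanging $u$ and $u'$, by multiplying by a nonnegative function of $u$, and by substituting the same map in both arguments. The kernel of interest is the Taylor remainder

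$$R_g(u,u')=g(u')-g(u)-\nabla g(u)^\top(u'-u).$$

Fix $D\ge2$ and $0<\epsilon\le1/2$. A quantity is *moderate* if it is at most $(D/\epsilon)^{n^{C}}$ for a constant $C$. A number in $(0,1]$ is *admissible* if its inverse is moderate. In each statement, the constants $C$ in the conclusion depend only on those in the hypotheses. A product of $n^{O(1)}$ moderate quantities is moderate, and so is $n^n$. The statements are chained a bounded number of times, so the final constant is absolute.

Two examples with a small parameter $\eta>0$ show what has to be overcome. The function $g(z)=\sqrt{1+z}+\eta\sqrt{1-z}$ is well behaved near $0$. However, its minimal polynomial has another root at distance about $2\eta$, so estimates obtained from that polynomial deteriorate as $\eta\to0$. The auxiliary function $\sqrt{1-z}$ removes the difficulty. Proposition 4.1 finds a suitable auxiliary function in general.

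Next, let $h(z)=z_1^2/z_2+\eta z_2^2$ on $[1,2]^2$. Its Hessian is nearly singular, and the nearly flat direction turns as $z$ moves. Nevertheless,

$$R_h(z,z')=z_2'\,\big(\Delta(z_1/z_2)\big)^2+\eta\,(\Delta z_2)^2$$

lies in $\Sigma_2([1,2]^2)$ for every $\eta$. Proposition 4.3 constructs the analogue of the coordinates $(z_1/z_2,z_2)$.

## 3 Preliminary results

The first lemma turns a certificate into a relaxation. Its last assertion is a simple case of the phenomenon characterized in [4].

**Lemma 3.1** *Let $U\subset\mathbb R^n$ be a full-dimensional closed parallelepiped on which $h=h_S$ is differentiable and $R_h\in\Sigma_N(U)$. Then*

$$T_U=\{x:\ z^\top x\le h(z)\ \text{ for all } z\in U\}$$

*has size at most $N+2n$. Every set $T$ with $S\subseteq T\subseteq T_U$ is optimality-equivalent for every $c$ in the interior of $U$.*

*Proof* Write $R_h(a,z)=\sum_j\alpha_j(a)\beta_j(z)(v_j(z)-v_j(a))^2$, and let $\ell_1,\dots,\ell_{2n}\ge0$ be the facet inequalities of $U$. We claim that $x\in T_U$ if and only if

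$$h(z)-z^\top x=\sum_{j=1}^N\beta_j(z)\,q_j(v_j(z))+\sum_{i=1}^{2n}\lambda_i\ell_i(z)\qquad\text{for all } z\in U\tag{1}$$

for some $\lambda_i\ge0$ and some nonnegative univariate polynomials $q_j$ of degree at most two.

Clearly (1) implies $x\in T_U$. Conversely, let $x\in T_U$ and let $a$ minimize the left-hand side over $U$. That side equals

$$R_h(a,z)+\big[h(a)-a^\top x+(\nabla h(a)-x)^\top(z-a)\big].$$

The bracket is affine in $z$ and nonnegative on $U$, so it is a nonnegative combination of the $\ell_i$. This gives (1). Each $q_j$ corresponds to a positive semidefinite $2\times2$ matrix, and (1) defines an affine subspace in the variables $(x,q,\lambda)$. The size bound follows.

Finally, let $c$ be interior to $U$. The maximum of $c^\top x$ over $T$ is $h(c)$. For any maximizer $x$, the function $h(z)-z^\top x$ has a local minimum at $c$, so $x=\nabla h(c)$. □

The next lemma is a quantitative form of an argument in [24]. It is a version of diagonal dominance, as used in [1].

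**Lemma 3.2** *Let $U$ be compact and $v:U\to\mathbb R^k$. Let $E$ be a $k\times k$ matrix of continuous kernels, each of rank at most $R$ and of absolute value at most $1/(kR)$. Then $\Delta v^\top(I+E)\Delta v\in\Sigma_{4k^2R}(U)$.*

*Proof* Fix an entry $E_{jl}$ and a basis of the span of the functions $E_{jl}(\cdot,u')$. Choose points $u_i$ that maximize the absolute value of the determinant of evaluations of this basis. The corresponding Lagrange functions $\phi_i$ satisfy $|\phi_i|\le1$, and $E_{jl}(u,u')=\sum_i\phi_i(u)E_{jl}(u_i,u')$. Thus $kRE_{jl}$ is a sum of $R$ products $\phi(u)\psi(u')$ with $|\phi|,|\psi|\le1$, some of which may be zero.

Put $X_j=\Delta v_j$. Then $kR\,\Delta v^\top(I+E)\Delta v$ is a sum of $k^2R$ expressions

$$\tfrac12(X_j^2+X_l^2)+\phi\psi X_jX_l=\tfrac14(1+\phi\psi)(X_j+X_l)^2+\tfrac14(1-\phi\psi)(X_j-X_l)^2 .$$

Each lies in $\Sigma_4(U)$, because $2(1\pm\phi\psi)=(1+\phi)(1\pm\psi)+(1-\phi)(1\mp\psi)$. □

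Call $P(z,t)=\sum_{j=0}^ep_j(z)t^j$, with $p_e\ne0$ and $e\ge1$, *reduced* if it is squarefree and has no nonconstant factor independent of $t$. A continuous real function of degree at most $D$ on an open set satisfies a reduced real equation of degree at most $D$. For reduced $P$, the resultant $q=\operatorname{Res}_t(P,\partial_tP)$ is a nonzero multiple of $p_e$. Where $q\neq0$, the polynomial $P$ has $e$ distinct roots.

A holomorphic function $f$ on $\mathbb D(b,r)$ is *steady* if $|f-f(b)|\le|f(b)|/2$ there. By the Schwarz lemma, it then satisfies $|f-f(b)|\le\delta|f(b)|$ on $\mathbb D(b,\delta r)$ for $0<\delta\le1$.

**Lemma 3.3** *Let $m\le n$, let $P(z,t)$ be a reduced polynomial of moderate degree with $z\in\mathbb C^m$, and let $\theta$ be admissible. There is an admissible $r$ such that the following holds for all $b\in[-1,1]^m$ outside a set of relative measure $\theta$. We have $q(b)\ne0$, the roots $g_1,\dots,g_e$ of $P$ are holomorphic on $\mathbb D(b,r)$, and $q$, the $p_j$ and the $g_j$ are steady there.*

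*Proof* Let $D_1\ge2$ bound the degree of $P$. Consider the nonzero polynomials among $q$, the $p_j$ and their partial derivatives of all orders. Their number is moderate and their degrees are at most $D_2=2D_1^2$.

Let $f$ be one of them, and take a line parallel to the $i$th axis on which $f\not\equiv0$. Factoring $f$ on this line shows that $f\ne0$ and $|\partial_if|\le\Lambda|f|$, except within distance $D_2/\Lambda$ of one of its complex roots. By Fubini's theorem, for a suitable moderate $\Lambda$ these inequalities hold for all $f$ and $i$ outside a set of relative measure $\theta$.

At a remaining point $b$ we have $|\partial^\alpha f(b)|\le\Lambda^{|\alpha|}|f(b)|$ for every multi-index $\alpha$. Taylor's formula gives

$$|f-f(b)|\le(\exp(m\Lambda r_0)-1)\,|f(b)|\quad\text{on }\mathbb D(b,r_0).$$

So for $r_0=1/(3m\Lambda)$, the polynomials $q$ and $p_j$ are steady. Since $q$ has no zero on this polydisc, the roots are holomorphic.

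Let $g\not\equiv0$ be a root. The lowest nonzero coefficient $p_j$ has no zero on the polydisc, so neither has $g$. At each point, the two largest terms of $\sum_jp_jg^j=0$ differ in modulus by a factor at most $D_1$. Hence $\log|g|$ is always within $\log(3D_1)$ of one of the at most $D_1^2$ numbers

$$\frac1{j-i}\log\left|\frac{p_i(b)}{p_j(b)}\right|\qquad(i<j,\ p_ip_j\neq0).$$

By connectedness, the oscillation of $\log|g|$ is at most $2D_1^2\log(3D_1)$. Apply the Borel–Carathéodory inequality to $\log(g/g(b))$ on complex lines through $b$. It shows that $g$ is steady once $r_0$ is divided by a moderate factor. □

We also use two known results.

**(F1) Bézout's inequality** [15]. Suppose that near one of its points, the graph of a holomorphic map $y(u)$ on a polydisc coincides with the solution set of polynomial equations of degree at most $D$ in $k$ variables in total. Then each coordinate of $y$ has degree at most $D^k$. Indeed, the graph lies in a component of the same dimension and of degree at most $D^k$, and linear projections do not increase the degree.

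**(F2) Hörmander's estimate.** Let $X$ be a Stein manifold with a local biholomorphism $z:X\to\mathbb C^m$, by which we pull back the Euclidean metric and measure. Let $\varphi$ be plurisubharmonic and locally integrable on $X$. Let $\omega$ be a smooth $\bar\partial$-closed $(0,1)$-form supported in $\{\|z\|\le1\}$, with $\int_X|\omega|^2\exp(-\varphi)<\infty$. Then $\bar\partial f=\omega$ has a solution with

$$\int_X\frac{|f|^2\exp(-\varphi)}{(1+\|z\|^2)^{2}}\le C_0\int_X|\omega|^2\exp(-\varphi),$$

where $C_0$ is an absolute constant. For domains in $\mathbb C^m$ this is [17, Theorem 4.4.2]. The stated form follows from [10, Corollary 5.3], applied to $dz_1\wedge\dots\wedge dz_m\wedge\omega$ with the Kähler form $i\partial\bar\partial\log(1+\|z\|^2)$ and the weight $\varphi+\log(1+\|z\|^2)$.

## 4 Main results

An analytic algebraic function is locally a coordinate of a nonsingular solution of a polynomial system [2]. We first show that at most points the system can be chosen well conditioned. The singular term in the weight below is the interpolation device of Hörmander and Bombieri [7].

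**Proposition 4.1** *Let $m\le n$. Let $g$ be holomorphic on $\mathbb D(0,2)\subset\mathbb C^m$, real at real points, of moderate degree, and with $|g|\le1$. Let $\theta$ be admissible. There is a moderate $M$ such that the following holds for all $b\in[-1,1]^m$ outside a set of relative measure $\theta$.*

*There are a holomorphic function $w$ on $\mathbb D(b,1/M)$, real at real points and with $|w|\le2$, and a real polynomial map $F:\mathbb C^{m+2}\to\mathbb C^2$ of degree at most $M$, such that $y=(w,g)$ satisfies*

*(i) $F(z,y(z))\equiv0$;*

*(ii) $\partial_yF(b,y(b))=I$;*

*(iii) $\|F\|\le M$ on $\mathbb D((b,y(b)),1/M)$.*

*Proof* Let $P$ be a reduced real equation for $g$, with degree bounded by a moderate $D_1\ge2$. Take $b$ as in Lemma 3.3 and number the roots so that $g=g_1$. On a polydisc of admissible radius about $b$, the functions $q$, $p_e$ and $g_j$ have relative variation at most $1/(4D_1)$. Translate and rescale $z$ so that this polydisc is $\mathbb D(0,1)$. Undoing this at the end only changes $M$ by a moderate factor.

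*Step 1: a function that singles out one root.* The smooth affine variety

$$X=\{(z,t):P(z,t)=0,\ q(z)\ne0\}$$

is Stein, and it is an $e$-sheeted unramified covering of $\{q\ne0\}$. Define

$$\psi(z)=\log\Big(|p_e(z)|^2\prod_{t:\,P(z,t)=0}(1+|t|^2)\Big),\qquad \varphi(z,t)=\psi(z)-\log(1+|t|^2)+m\log\|z\|^2 .$$

The subtracted term cancels one factor of the product, and the other roots are locally holomorphic on $X$. So $\varphi$ is plurisubharmonic. By our scaling, $|\psi-\psi(0)|\le2$ on $\mathbb D(0,1)$. Landau's inequality for the Mahler measure gives, everywhere,

$$\exp\psi\le2^e\sum_j|p_j|^2=O\big((1+\|z\|^2)^{D_1}\big).\tag{2}$$

Let $\chi$ be a smooth cutoff function on $X$ with compact support in the sheet $t=g_1(z)$ over the open Euclidean unit ball $B$. Choose it equal to $1$ on that sheet for $\|z\|\le1/2$, and with gradient bounded by $4$. Since $|t|\le1$ on this sheet,

$$\int_X|\bar\partial\chi|^2\exp(-\varphi)\le C_1\,4^m\operatorname{vol}(B)\exp(-\psi(0)).$$

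Here and below, $C_1,C_2,C_3$ are absolute constants. Let $f$ be the solution of $\bar\partial f=\bar\partial\chi$ given by (F2). Then $W_0=\chi-f$ is holomorphic on $X$.

Near the points above $z=0$, the function $f$ is holomorphic and $\|z\|^{-2m}$ is not integrable, so $f$ vanishes at these points. Thus $W_0$ equals $1$ at $(0,g_1(0))$ and $0$ at the other points above $0$. The estimate in (F2) also gives

$$\int_{X\cap\{\|z\|<1\}}|W_0|^2(1+|t|^2)\le C_2\,4^m\operatorname{vol}(B).$$

By the mean value inequality, $|W_0|$ and $|tW_0|$ are at most $C_3\,4^m$ on all sheets over $\|z\|\le1/2$.

*Step 2: growth.* By (F2) and (2), the function $|W_0|^2(1+|t|^2)(1+\|z\|^2)^{-D_1-m-2}$ is integrable on $X$. Let $\varrho(z)$ be the smaller of $1$ and the distance from $z$ to $\{q=0\}$. The covering is trivial over the open ball of radius $\varrho(z)$ about $z$, so the mean value inequality gives

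$$|W_0|+|tW_0|=O\big(\varrho(z)^{-m}(1+\|z\|)^{D_1+m+2}\big).$$

Also $|q(z)|=O(\varrho(z)(1+\|z\|)^{\deg q})$. The implied constants may depend on $P$. This is harmless, because these bounds are used only to bound degrees.

Put $W=(q/q(0))^mW_0$. Then:

- (a) $W$ equals $1$ at $(0,g_1(0))$ and $0$ at the other points above $0$;
- (b) $|W|$ and $|tW|$ are at most $C_3\,8^m$ over $\|z\|\le1/2$;
- (c) $|W|+|tW|=O((1+\|z\|)^N)$ on $X$, with $N$ moderate.

Complex conjugation preserves $X$ and fixes $(0,g_1(0))$. We may therefore replace $W$ by $\frac12\big(W(z,t)+\overline{W(\bar z,\bar t)}\big)$ without losing (a)–(c).

*Step 3: the equations.* Write $w_j(z)=W(z,g_j(z))$, and set

$$A_1(z,\sigma)=\prod_{j}(\sigma-w_j),\qquad A_2(z,\sigma)=\sum_jw_jg_j\prod_{i\ne j}(\sigma-w_i).$$

These expressions are symmetric in the sheets, so their coefficients are holomorphic on all of $\{q\ne0\}$. By (c), Riemann's extension theorem and Liouville's theorem, $A_1$ and $A_2$ are polynomials of moderate degree. They are real by the symmetry of $W$, and $w=w_1$ is real at real points. The map

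$$F(z,\sigma,t)=\big(A_1,\ \ \sigma t\,\partial_\sigma A_1-A_2\big)$$

vanishes at $(z,w(z),g(z))$.

By (a), (b) and the Schwarz lemma, on a polydisc of admissible radius we have $|w_1-1|\le1/D_1$ and $|w_j|\le1/D_1$ for $j\ge2$. If also $|\sigma-1|\le1/D_1$, every product of distinct factors $\sigma-w_j$ has modulus at most $(1+2/D_1)^{D_1}<8$. Together with (b), this proves (iii).

Finally, $A_1(0,\sigma)=(\sigma-1)\sigma^{e-1}$. So the Jacobian of $F$ in $(\sigma,t)$ at $(0,1,g(0))$ is triangular with unit diagonal. Its remaining entry is moderate by Cauchy's estimates. Multiplying $F$ by the inverse of this matrix gives (ii). □

These equations yield a certificate for the error in the second-order Taylor formula.

**Proposition 4.2** *Let $g$ and $\theta$ be as in Proposition 4.1, and let $\delta$ be admissible. There is a moderate $M$ such that, for all $b\in[-1,1]^m$ outside a set of relative measure $\theta$, the kernel $\Theta=R_g-\frac12\Delta u^\top\nabla^2g(b)\Delta u$ satisfies*

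$$\delta\|\Delta u\|^2\pm\Theta\in\Sigma_M\big(Q(b,1/M)\big).$$

*Proof* Take $b$, $y$ and $F$ from Proposition 4.1, and put $v(u)=(u,y(u))$. Since $F$ vanishes at $v=v(u)$ and at $v+\Delta v$, Taylor's formula gives

$$0=\Big(\int_0^1F'(v+t\Delta v)\,dt\Big)\Delta v,\tag{3}$$

$$0=\partial_yF(v)\big(\Delta y-y'(u)\Delta u\big)+\int_0^1(1-t)F''(v+t\Delta v)[\Delta v,\Delta v]\,dt.\tag{4}$$

The integrated coefficients are polynomials of moderate degree in $v(u)$ and $v(u')$, so they are kernels of moderate rank. By Cauchy's estimates, they have moderate bounds and moderate Lipschitz constants on a cube of admissible radius about $b$. By (ii), the same holds for $\partial_yF(v(u))^{-1}$.

Let $\xi=y-y'(b)u$ and $\tilde v=(u,\xi)$. The linear change from $v$ to $\tilde v$ and its inverse have moderate entries, and $F'(v(b))\Delta v=\Delta\xi$. The second coordinate of $\Delta y-y'(u)\Delta u$ is $R_g$. Hence (3) and (4) give

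$$0=\Delta\xi+J\,\Delta\tilde v,\qquad\Theta=\Delta\tilde v^\top \Gamma\,\Delta\tilde v ,$$

where $J(b,b)=0$ and $\Gamma$ is symmetric. The entries of $J$ and $\Gamma$ are kernels whose ranks, absolute values and Lipschitz constants are bounded by a moderate $M_1$.

For $u=b$ and $u'\to b$ we have $\Theta=O(\|\Delta u\|^3)$ and $\Delta\xi=O(\|\Delta u\|^2)$. So the upper left $m\times m$ block of $\Gamma(b,b)$ is zero.

For $\lambda\ge1$, put $v^*=(\sqrt\delta\,u,\sqrt\lambda\,\xi)$. Then

$$\delta\|\Delta u\|^2\pm\Theta=\delta\|\Delta u\|^2\pm\Delta\tilde v^\top\Gamma\Delta\tilde v+\lambda\,\Delta\xi^\top(\Delta\xi+J\Delta\tilde v)=\Delta v^{*\top}(I+E)\,\Delta v^*.$$

The entries of $E$ have rank at most $R=2M_1$, and at $(b,b)$ their absolute values are at most $M_1/\sqrt{\delta\lambda}$. Choose a moderate $\lambda$ that makes this at most $1/(2(m+2)R)$. The entries then have moderate Lipschitz constants, so they stay below $1/((m+2)R)$ on a cube of admissible radius. Lemma 3.2 finishes the proof. □

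We now treat convex functions, with no assumption on the eigenvalues of the Hessian.

**Proposition 4.3** *Let $h:\mathbb R^n\to\mathbb R$ be convex and of degree at most $D$, and let $\theta$ be admissible. There is a moderate $M$ such that, for all $a\in[-1,1]^n$ outside a set of relative measure $\theta$, the function $h$ is analytic near $Q(a,1/M)$ and $R_h\in\Sigma_M(Q(a,1/M))$.*

*Proof* *Step 1: the scales of curvature.* Let $P$ be a reduced real equation for $h$. For any local holomorphic root of $P$, implicit differentiation expresses a given minor of the Hessian as $A/(\partial_tP)^{3n}$. Here $A(z,t)$ is a polynomial of degree $O(nD)$ that does not depend on the root. The minor therefore solves the equation

$$\operatorname{Res}_t\big(P,\ (\partial_tP)^{3n}\sigma-A\big)=0$$

in the unknown $\sigma$. This equation has moderate degree, and it is nonzero because $P$ and $\partial_tP$ are coprime.

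There are at most $4^n$ minors. Apply Lemma 3.3 to $P$ and to the reduced forms of these equations. We obtain an admissible $r$ such that, for all $b$ outside a set of relative measure $\theta/2$, the function $h$ extends holomorphically to $\mathbb D(b,r)$ and all minors of $H=\nabla^2h$ are steady there. Call such points $b$ *regular*, and fix one.

The matrix $H(b)$ is positive semidefinite. Let $\rho$ be its rank. After a permutation of coordinates, Cholesky factorization with the largest diagonal entry as pivot gives

$$H(b)=L\operatorname{diag}(\eta)L^\top,\qquad\eta_1\ge\dots\ge\eta_\rho>0=\eta_{\rho+1}=\dots=\eta_n .$$

The matrix $L$ is unit lower triangular, its entries have absolute value at most $1$, and its last $n-\rho$ columns are those of $I$. The entries of $V=L^{-\top}$ have absolute value at most $2^n$.

Let $i'=\min(i-1,\rho)$. For $z\in\mathbb D(b,r)$, let $V_i(z)$ be the unique vector in $\mathbf e_i+\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{i'})$ for which the first $i'$ entries of $H(z)V_i(z)$ vanish. It exists because the leading principal minor of order $i'$ is steady and nonzero at $b$. At $b$, it is the $i$th column of $V$, and $H(b)V_i(b)$ is $\eta_i$ times the $i$th column of $L$.

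By Cramer's rule and the Schur complement formula, the nonconstant entries of $V_i$ and $HV_i$ are, up to sign, quotients of two minors. Steadiness therefore gives

$$\|V_i\|_\infty\le3\cdot2^n,\qquad\|HV_i\|_\infty\le3\eta_i\qquad\text{on }\mathbb D(b,r).\tag{5}$$

*Step 2: triangular coordinates.* Put $z^0=b$. Let $z^i(u_1,\dots,u_i)$ be the point reached from $z^{i-1}$ by following the vector field $V_i$ for time $u_i$. By (5), these maps are holomorphic on $\mathbb D(0,r_1)$, where $r_1=r/(6n2^n)$. They are real at real points. Write $z(u)=z^n(u)$, so that $z'(0)=V$.

The tangent affine function of $h$ at $z$ has coefficient vector

$$\tau(z)=\big(h(z)-z^\top\nabla h(z),\ \nabla h(z)\big),\qquad d\tau=(-z^\top H\,dz,\ H\,dz).$$

By (5), $\|\tau(z^i)-\tau(z^{i-1})\|_\infty\le6nr_1\eta_i\le\eta_i$. Consequently,

$$\tau(z(u))=\tau(b)+\sum_{i\le\rho}\eta_i\,G_i(u_1,\dots,u_i),\qquad G_i=\frac{\tau(z^i)-\tau(z^{i-1})}{\eta_i},\tag{6}$$

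and the coordinates $G_{i0},\dots,G_{in}$ of $G_i$ are bounded by $1$.

These coordinates have moderate degree. Indeed, along $V_i$ the derivatives $\partial_1h,\dots,\partial_{i'}h$ are constant. The coordinates of index greater than $i'$ are also constant, except the $i$th, which increases at unit speed. These conditions determine $z^i$ locally from $z^{i-1}$ and $u_i$, since the leading minor of order $i'$ is nonzero. The values $h(z^i)$ and $\nabla h(z^i)$ are locally determined by $P=0$ and $\partial_tP\,\nabla h+\nabla_zP=0$. Together with the definition of $G_i$, this is a system of degree at most $D$ in $O(n^2)$ variables, and (F1) applies.

Put $\hat z=(1,z)$. Then $\hat z^\top\tau(z)=h(z)$ and $\hat z^\top d\tau(z)=0$. With (6), this gives

$$R_h(z(u'),z(u))=\hat z(u)^\top\big(\tau(z(u))-\tau(z(u'))\big)=-\sum_{i\le\rho}\sum_{k=0}^n\eta_i\,\hat z_k(u)\,R_{G_{ik}}(u,u').\tag{7}$$

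Set $u=0$ and compare the terms of second order in $u'$. Since $V^\top H(b)V=\operatorname{diag}(\eta)$, we get

$$-\sum_{i,k}\eta_i\,\hat b_k\,\nabla^2G_{ik}(0)=\operatorname{diag}(\eta).\tag{8}$$

*Step 3: the certificate.* Let $\delta=1/(10n^3)$. By Cauchy's estimates, there is an admissible $r_2\le r_1/4$ such that for all $u,u^0\in Q(0,2r_2)$:

- the entries of $\hat z_k(u)\nabla^2G_{ik}(u^0)-\hat b_k\nabla^2G_{ik}(0)$ have absolute value at most $\delta$;
- $V^{-1}z'(u)-I$ has $\ell_\infty$ operator norm at most $1/2$.

By the second property, $z$ is injective on $Q(0,2r_2)$ with a moderate Lipschitz constant. Moreover, the image of any subcube $Q(u^0,\gamma)$ contains $Q(z(u^0),\gamma/(2n))$.

Let $\theta'$ be admissible, to be fixed in Step 4. Apply Proposition 4.2 to each $G_{ik}$, as a function of $i$ variables rescaled by $r_2$. Let $I_i$ be the projection on the first $i$ coordinates, and let $\Theta_{ik}=R_{G_{ik}}-\frac12\Delta u^\top\nabla^2G_{ik}(u^0)\Delta u$. For all $u^0\in Q(0,r_2)$ outside a set of relative measure $\theta'$, we obtain a cube $U\subseteq Q(0,2r_2)$ of admissible radius about $u^0$ such that

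$$\delta\|I_i\Delta u\|^2\pm\Theta_{ik}\in\Sigma_{M_1}(U)\qquad\text{for all }i,k,$$

with $M_1$ moderate. Multiplying these two kernels by the nonnegative functions $1\mp\hat z_k(u)/2$ and adding them gives

$$2\delta\|I_i\Delta u\|^2-\hat z_k(u)\Theta_{ik}\in\Sigma_{2M_1}(U).\tag{9}$$

The kernel (7) is the sum of the kernels (9), with weights $\eta_i$, and of $\frac12\Delta u^\top Z(u)\Delta u$, where

$$Z(u)=-\sum_{i,k}\eta_i\big(\hat z_k(u)\nabla^2G_{ik}(u^0)+4\delta I_i\big).$$

Since $G_i$ depends only on $u_1,\dots,u_i$, only the terms with $i\ge\max(j,l)$ contribute to the entry $(j,l)$. By (8) and the ordering of the $\eta_i$,

$$\big|(Z(u)-\operatorname{diag}(\eta))_{jl}\big|\le5\delta(n+1)\sum_{i\ge\max(j,l)}\eta_i\le\frac{\sqrt{\eta_j\eta_l}}{n}.$$

So Lemma 3.2 applies to $\Delta u^\top Z(u)\Delta u$, with $v=(\sqrt{\eta_j}\,u_j)_{j\le\rho}$ and $R=1$. (If $\rho=0$, the kernel (7) is zero.) Hence (7) lies in $\Sigma_{M_2}(U)$ with $M_2$ moderate. Substituting the inverse of $z$, we obtain the conclusion of the proposition at $a=z(u^0)$.

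*Step 4: the exceptional set.* All the radii above can be chosen independently of $b$. Divide $[-1,1]^n$ into a moderate number of equal cubes of side at most $r_2/(2n)$. Those without a regular point have total relative measure at most $\theta/2$. In each other cube, choose a regular point $b$. That cube lies in $z(Q(0,r_2))$. Since $z$ has a moderate Lipschitz constant, the image of the exceptional points $u^0$ has measure at most $\theta'$ times a moderate number. A suitable admissible $\theta'$ makes this at most a fraction $\theta/2$ of the cube. □

We can now prove the main result.

**Theorem 4.4** *There is an absolute constant $C$ with the following property. Let $n,D\ge2$, and let $S\subset\mathbb R^n$ be a nonempty compact convex set whose support function has degree at most $D$. Let $\Omega\subset\mathbb R^n$ be a compact convex set with nonempty interior, and let $0<\epsilon\le1/2$. Then there is a compact convex set $T\supseteq S$ of size at most*

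$$(D/\epsilon)^{n^{C}}$$

*that is optimality-equivalent for every $c$ in an open subset of $\Omega$ of volume at least $(1-\epsilon)\operatorname{vol}(\Omega)$. For these $c$ the maximizer is unique.*

*Proof* By John's theorem, there is an invertible affine map $\phi$ such that $\phi^{-1}(\Omega)$ lies in $[-1,1]^n$ and has relative measure at least $n^{-2n}$. The function $h=h_S\circ\phi$ is convex and has degree at most $D$. Apply Proposition 4.3 with $\theta=\epsilon n^{-2n}$.

Divide $[-1,1]^n$ into a moderate number of equal cubes of side at most $1/M$, and keep those that contain a nonexceptional point. The images $U_1,\dots,U_p$ of these cubes under $\phi$ cover all but a fraction $\epsilon$ of $\Omega$. Taylor remainders are invariant under affine substitution, so $R_{h_S}\in\Sigma_M(U_j)$ for each $j$.

Let $T$ be the intersection of $T_{U_1},\dots,T_{U_p}$ and a box containing $S$. By Lemma 3.1, its size is at most $p(M+2n)+2n$, which is moderate. For $c$ in the interior of any $U_j$, the only maximizer over $T$ or over $S$ is $\nabla h_S(c)$. □

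**Corollary 4.5** *Let $K\subset\mathbb R^n$ be a nonempty compact set defined by a Boolean combination of sign conditions on $s$ real polynomials of degree at most $d$, where $n,d\ge2$. Let $S=\operatorname{conv}K$.*

*(i) The conclusion of Theorem 4.4 holds with size $(sd/\epsilon)^{n^{O(1)}}$, and the unique maximizer lies in $K$.*

*(ii) There are relaxations $T_1\supseteq T_2\supseteq\dots\supseteq S$ such that $T_k$ has size $(2^ksd)^{n^{O(1)}}$ and is optimality-equivalent for all but a fraction $2^{-k}$ of the unit vectors $c$. For every $c$ in an open set of full measure, $T_k$ is optimality-equivalent for all large $k$.*

*Proof* Consider the set of pairs $(c,t)$ such that $c^\top x\ge t$ for some $x\in K$. By quantifier elimination [3, Theorem 14.16], it is described by polynomials whose number and degrees are at most $(sd)^{n^{O(1)}}$. The product of the nonzero ones vanishes on its boundary, which is the graph of $h_S$. This proves (i).

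For (ii), take $\Omega$ to be the unit ball, and let $T_k$ be the intersection of the relaxations for $\epsilon=2^{-1},\dots,2^{-k}$. Optimality-equivalence is preserved when $c$ is multiplied by a positive number and when the relaxation is made smaller. □

**Remarks**

- The set $\Omega$ may be a ball of any radius about a given objective $\bar c$. The theorem then covers small random perturbations of $\bar c$, with a size bound that does not depend on the radius.
- Theorem 4.4 uses only the degree of $h_S$. It applies however $S$ was obtained, for example as a projection of a set of much higher dimension.

## 5 More examples

**Semidefinite programs.** A compact spectrahedron in $\mathbb R^n$ given by a $k\times k$ linear matrix inequality is defined by the signs of $k$ coefficients of a characteristic polynomial. So it has a second-order cone relaxation of size $(k/\epsilon)^{n^{O(1)}}$ that is optimality-equivalent for all but a fraction $\epsilon$ of the objectives. By [11], an exact representation need not exist.

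**Polynomial objectives.** Let $K$ be compact and semialgebraic, and apply Corollary 4.5 to its image under the map of all nonconstant monomials of degree at most $k$. This gives a second-order cone hierarchy that finds the global maximizer on $K$, at a finite level, for almost every polynomial of degree at most $k$. In the size bound, $n$ is now the number of these monomials.

**Singular constraints.** Let $K=\{x\in\mathbb R^2:g_1\ge0,\ g_2\ge0\}$, with $g_1=x_1^3-x_2^2$ and $g_2=1-\|x\|^2$. For $|\gamma|<1$, the function $x_1+\gamma x_2$ has minimum $0$ on $K$. There is no identity $x_1+\gamma x_2=\sigma_0+\sigma_1g_1+\sigma_2g_2$ with sums of squares $\sigma_i$. Indeed, evaluation at $0$ forces $\sigma_0(0)=\sigma_2(0)=0$, and then the right-hand side has no linear term. So Lasserre's hierarchy has no exact certificate for an open set of objectives. Corollary 4.5 is unaffected by such singularities, in any dimension.

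The remaining examples show the limits of Theorem 4.4. They are short consequences of known results and arguments, credited in the proof.

**Proposition 5.1**

*(i) No polyhedral relaxation of the Euclidean ball is optimality-equivalent for any $c\ne0$.*

*(ii) Some compact convex semialgebraic set has no semidefinite representable relaxation that is optimality-equivalent for almost every $c$.*

*(iii) For each $D\ge3$, there is a polygon with $D$ vertices such that any relaxation of size $N$ that is optimality-equivalent for half of the unit vectors satisfies $(3N+3)^2\ge D/2$.*

*(iv) There is a constant $\kappa>0$ such that, for infinitely many $n$, some compact set in $\mathbb R^n$ defined by $n+1$ equations of degree at most two has the following property. Any relaxation of its convex hull that is optimality-equivalent for half of the unit vectors has size at least $\exp(\kappa n^{1/6})$.*

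*Proof* (i) The unique maximizer would be a vertex of the polyhedron. Its normal cone would be full-dimensional and contained in a normal cone of the ball, which is a ray.

(ii) If a convex $T\supseteq S$ is optimality-equivalent for almost every $c$, its support function equals $h_S$ on a dense set. By convexity it equals $h_S$ everywhere, so $T=S$. Now take a compact counterexample from [22].

(iii) We use the transcendence argument of [13]. Perturb a regular polygon so that the coordinates of its vertices are algebraically independent and each normal cone has angle at most $4\pi/D$. At least $D/4$ vertices are then the unique maximizer over $T$ for a set of objectives of positive measure. For each such vertex this set is convex, so it contains a rational vector. The vertex is therefore definable from the coefficients of $\mathcal L$, and hence algebraic over the field they generate. At most $(3N+3)^2$ coefficients are needed to describe $\mathcal L$, which gives the bound.

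(iv) Let $n=k(k+1)/2$, and let $K$ be the set of symmetric $k\times k$ matrices with $X^2=X$ and $\operatorname{tr}X=1$. Then $S=\{X\succeq0:\operatorname{tr}X=1\}$. Write $\operatorname{gw}$ for Gaussian width, that is, the mean of the support function at a standard Gaussian vector. Fawzi [12] proved that a polytope containing $S$, with Gaussian width at most $2\operatorname{gw}(S)$, has linear extension complexity at least $\exp(\kappa_0k^{1/3})$ for a constant $\kappa_0>0$.

Let $T$ be a relaxation as in the statement. Intersect it with the unit ball of the Frobenius norm and with the hyperplane $\operatorname{tr}X=1$. This costs $n$ blocks. Let $N$ be the new size. The function $h_T-h_S$ is $2$-Lipschitz, so its Gaussian variance is at most $4$. It vanishes with probability at least $1/2$, so its mean is at most $3$. Since $\operatorname{gw}(S)\to\infty$, we have $\operatorname{gw}(T)\le1.1\operatorname{gw}(S)$ for large $k$.

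We now approximate the blocks by polyhedra, in the spirit of [5]. Choose a polytope $T'\subseteq T$ such that a translate of $1.1\,T'$ contains $T$. Lift its vertices to feasible points $(x,Y)$, and let $(x^0,Y^0)$ be the centroid of the convex hull of these lifts. That hull has dimension at most $\nu=n+3N$. By Minkowski's centroid inequality, $Y_j\preceq(\nu+1)Y_j^0$ on it.

For each $j$, there is a polyhedron defined by $O(\nu)$ inequalities that contains $\{0\preceq Y\preceq(\nu+1)Y_j^0\}$ and is contained in $\{Y\succeq-Y_j^0/10\}$. If $Y_j^0$ is singular, the first set is itself a segment or a point. Otherwise, normalize $Y_j^0=I$, circumscribe a cone over a regular polygon about the positive semidefinite cone, and bound the trace by $2(\nu+1)$.

Replacing each block constraint by its polyhedron and projecting gives a polytope $\Pi$ with $T'\subseteq\Pi\subseteq1.1\,T-0.1\,x^0$. A translate of $1.1\,\Pi$ contains $S$, has Gaussian width at most $1.1^3\operatorname{gw}(S)$, and has extension complexity $O(N\nu)$. Fawzi's bound gives the claim. □

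## 6 Conclusion and further research

For a compact semialgebraic problem, keeping only the valid inequalities that are nearly parallel to the objective gives, for almost every objective, a second-order cone program with the same optimal solution. A number of these local programs that is polynomial in fixed dimension covers all but a prescribed fraction of the objectives. The obstructions to conic representation found in [11,22] can thus be confined to a set of objectives of arbitrarily small measure, at a cost that does not depend on the coefficients.

Three questions remain open. We have not optimized the exponent $n^{O(1)}$, and it is natural to ask whether $(D/\epsilon)^{O(n)}$ is achievable. Our lower bounds do not determine the correct dependence on $\epsilon$. Finally, the auxiliary function in Proposition 4.1 comes from an existence theorem. It would be useful to compute the relaxation from rational data in time polynomial in its size and in the length of the input.
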